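# Unconfoundedness Is Falsifiable at Rate $K^{-1/2}$, at Rate $K^{-1/4}$, or Not at All

Claude

*Autonomous unpublished manuscript*

## Abstract

When observational data come from $K$ heterogeneous environments, an unmeasured confounder can reveal itself by making the treatment and outcome mechanisms dependent. Karlsson and Krijthe (2025) state that this always happens in a linear Gaussian model once certain parameters vary. We show that their statement has exceptions. We replace it with a classification that allows nonparametric mechanisms, non-Gaussian noise, and a scalar confounder that depends on the covariates. Under explicit regularity conditions, the observed mechanisms remain independent for exactly one family of Gaussian environment shifts, and no test can detect confounding in that family. In every other case, the number of environments needed to detect confounding of strength $\delta$ is of order $\delta^{-2}$ or $\delta^{-4}$, and we determine which. A single test attains both rates. It controls false positives in finite samples and requires no model for the outcome.

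## 1. Introduction

Causal conclusions from observational studies usually rest on unconfoundedness, which a single dataset cannot check. Data from several environments, such as hospitals or schools, offer a way forward. If causal mechanisms change independently between environments (Peters et al., 2017), then in an unconfounded study the law of the treatment given the covariates carries no information about the law of the outcome given both. Dependence between the two is therefore evidence of confounding.

Karlsson and Krijthe (2025), henceforth KK, turn this idea into the MINT algorithm. Their main result (Theorem 4.5 of the published version) concerns a linear model with a Gaussian confounder. It states that if at least one of four parameters varies between environments, then the treatment and outcome regressions are dependent exactly when there is confounding. The proof infers dependence from the fact that the two regressions share parameters. Example 1 shows that this inference can fail. The result also does not say how much data detection takes. This leads to our question: *Which environment changes expose an unmeasured confounder, and how many environments are then required?*

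**Contributions.** We work in a nonparametric extension of the model of KK. We first characterize when confounding leaves the observed mechanisms independent, and show that any dependence already appears in their first two moments (Theorem 4.5). We then give matching upper and lower bounds on the number of environments (Theorem 5.3). Our test needs neither known feature representations nor a correctly specified outcome regression. In the model of KK, five observations per environment suffice. Two examples, verified in Appendix B, illustrate the results.

**Example 1.** In environment $s$, let
$$U=\mu_s+\varepsilon_U,\qquad A=\alpha_s+U+\varepsilon_A,\qquad Y=\beta_s+\delta U+\varepsilon_Y .$$
The three noises and $\beta_s$ are standard normal, $\alpha_s$ and $\mu_s$ have mean zero and variance one, and all six are independent. The slope of $Y$ on $A$ is biased by $\delta/2$ in every environment, yet the population covariance that MINT tests is zero. The cost of detection depends on the shapes of the shifts.

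| Law of $\alpha_s$ | Law of $\mu_s$ | Environments needed |
|---|---|---|
| uniform | normal | of order $\delta^{-2}$ |
| uniform | uniform | of order $\delta^{-4}$ |
| normal | normal | detection is impossible |

In the last row the two regressions are independent, although the hypotheses of the theorem of KK hold.

**Example 2.** Replace $\delta U$ by $\delta b_sU$, where $b_s$ is standard normal and independent of everything else. The direction of the bias now differs between environments. Both of the first two rows then require of order $\delta^{-4}$ environments.

## 2. Related Works

Besides KK, the closest work is Karlsson and Krijthe (2023). They characterize confounding nonparametrically by a conditional dependence between units of one environment, assuming faithfulness in a hierarchical graph. Our test is based on the same kind of constraint. They also show that faithfulness can fail through a linear Gaussian cancellation. The last row of Example 1 is such a cancellation, and we claim no novelty for its existence. Our contribution is to find all failures in the model below and to determine the difficulty of every other case.

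Mechanism shifts are also used to find confounders by Mameche et al. (2024) and Reddy and Balasubramanian (2024). Nanavati et al. (2026) show that latent shifts leave the expected traces outside a null set of parameters in analytic parametric families. Kivva et al. (2025) identify linear effects from higher moments when the effect is invariant and a single component changes. We allow all mechanisms to change at once and describe the exceptional set explicitly. We know of no earlier matching bounds on the number of environments for this problem.

Several of our tools are classical. Comparing regressions within and between groups goes back to Hausman (1978) and Mundlak (1978). Lemma A.1 is a known regression characterization of the normal law (Laha and Lukacs, 1960; Kagan et al., 1973). Our statistics are density-weighted U-statistics in the style of Powell et al. (1989) and Delgado and González Manteiga (2001). Fourth-root rates caused by matching first moments are familiar from mixture models (Chen, 1995).

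## 3. Setup

### 3.1 Notation & data structure

Environments $s=1,\dots,K$ are drawn i.i.d., and each supplies $n$ conditionally i.i.d. units. A unit has covariates $X\in\mathcal X$, a real treatment $A$, potential outcomes $Y^a$, and observed outcome $Y=Y^A$. The set $\mathcal X\subseteq\mathbb R^d$ is open or closed, and its nonempty relatively open subsets have positive probability in every environment. Put $Z=(X,A)$ and $\mathcal Z=\mathcal X\times\mathbb R$, with points $z=(x,a)$.

We write $P_s$ and $\mathbb E_s$ for probability and expectation within environment $s$, while $\mathbb E$ also averages over environments. A quantity is *non-random* if it is the same in almost every environment. Constants count as Gaussian.

The *observed mechanisms* are the law $T_s$ of $A$ given $X$ and the law $O_s$ of $Y$ given $Z$ under $P_s$. We use their continuous versions and set
$$\omega_s(x)=\mathbb E_s[A\mid X=x],\quad \gamma_s(z)=\mathbb E_s[Y\mid Z=z],\quad v_s(z)=\operatorname{Var}_s(Y\mid Z=z).$$

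### 3.2 Unconfoundedness and its testable implication

In an *unconfounded model with independent mechanisms*, each environment draws $T_s$ and, independently, a Markov kernel $Q_s$. Given $(X,A)$, the potential outcome $Y^a$ has law $Q_s(\cdot\mid X,a)$. Then $O_s=Q_s$, so the model satisfies
$$H_0^*:\quad T_s\text{ and }O_s\text{ are independent.}$$
This implies the hypothesis $H_0$ of KK, which is that $\omega_s$ and $\gamma_s$ are independent.

## 4. When falsification is possible

### 4.1 Assumptions on environment changes

We introduce an unmeasured scalar $U$ through
$$
\begin{aligned}
U&=\mu_s(X)+\sigma_s\varepsilon_U,\\
A&=\alpha_s(X)+\lambda_sU+\varepsilon_A,\\
Y^a&=\beta_s(X,a)+\delta\, b_s(X,a)\,U+\varepsilon_Y .
\end{aligned}\tag{1}
$$
The number $\delta$ measures the strength of confounding. Note that $\omega_s=\alpha_s+\lambda_s\mu_s$, and put $w_s=\lambda_s\sigma_s$.

**Assumption 4.1.** The pairs $(\mu_s,\sigma_s)$, $(\alpha_s,\lambda_s)$ and $(\beta_s,b_s)$ are mutually independent, with $\sigma_s>0$ and $\lambda_s\ne0$. The functions $\mu_s,\alpha_s,\beta_s,b_s$ are continuous. Their supremum norms on each compact set are square integrable, as is $\sigma_s$. The noises are independent of each other, of $X$ and of the environment. They have mean zero and finite variances $1,\sigma_A^2,\sigma_Y^2$. The noise $\varepsilon_A$ has a bounded, continuous, positive density $q$.

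Dependence within each pair is allowed, and $U$ may be discrete. If $U$ is not a confounder, because $\delta=0$ or because we set $\lambda_s\equiv0$, then Section 3.2 shows that $H_0^*$ holds. It remains to study the confounded case.

**Assumption 4.2.** At least one of the following holds.

- (a) Both $\varepsilon_U$ and $\varepsilon_A$ are Gaussian.
- (b) For some $x_0$, with positive probability the conditional law of $\omega_s(x_0)$ given $w_s$ is not concentrated on a lattice $o+h\mathbb Z$.

Condition (b) holds, for instance, if $\alpha_s(x_0)$ has an atomless law given $\lambda_s$. Next, define $\bar b(z)=\mathbb E\,b_s(z)$ and $\bar B(z,z')=\mathbb E[b_s(z)b_s(z')]$.

**Assumption 4.3.** The function $\bar B$ is nonzero on a dense subset of $\mathcal Z^2$, and the effect of $U$ is of one of two kinds.

- *Systematic:* $\bar b$ is nonzero on a dense subset of $\mathcal Z$.
- *Centered:* $\mathbb E[b_s(z)\mid\beta_s]=0$ for every $z$, and $\lambda_s>0$.

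Appendix B shows that Assumption 4.3 cannot be dropped.

The model of KK is the following special case of (1). The noises are Gaussian, $X$ is scalar and nonconstant, $\mu_s$ does not depend on $x$, and $\alpha_s(x)=\alpha_s^{(0)}+\alpha_s^{(X)}x$. The function $\beta_s$ lies in the span of $1,x,a,ax$, and $b_s(x,a)=\beta_s^{(U)}+a\beta_s^{(AU)}$. There, Assumption 4.3 holds whenever $(\beta_s^{(U)},\beta_s^{(AU)})$ has nonzero mean.

### 4.2 Two kinds of cancellation

We call the joint law of $(\mu_s,\sigma_s,\alpha_s,\lambda_s,\varepsilon_U,\varepsilon_A)$ the *design*. Confounding enters the outcome regression through $\zeta_s(z)=\mathbb E_s[U\mid Z=z]$, since $\gamma_s=\beta_s+\delta b_s\zeta_s$.

**Definition 4.4.** The design is *balanced* if $\mathbb E[\zeta_s(z)\mid T_s]$ is non-random for every $z$. It is *matched* if all of the following hold:

1. $\varepsilon_U$ and $\varepsilon_A$ are Gaussian.
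2. $\sigma_s=\sigma$ and $|\lambda_s|$ are non-random.
3. For some functions $\bar\mu,\bar\omega$ and some covariance function $\tau$ on $\mathcal X$, possibly zero,
$$\mu_s\sim\mathrm{GP}(\bar\mu,\ \sigma^2\tau),\qquad \alpha_s\mid\lambda_s\sim\mathrm{GP}(\bar\omega-\lambda_s\bar\mu,\ \sigma_A^2\tau),$$
where GP denotes a Gaussian process with the given mean and covariance.

In Example 1, balance means that the regression of the confounder on the treatment is the same between environments as within them. A matched design goes further: the shifts between environments are Gaussian and have the same variance ratio as the noises within them. The proof of the next theorem shows that matched designs are balanced.

### 4.3 Only matched designs hide confounding

Our first result determines when $H_0^*$ survives confounding (see Appendix A.1 for the proof).

**Theorem 4.5.** *Under Assumptions 4.1–4.3 and for any $\delta\ne0$, the following are equivalent.*

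1. *$H_0^*$ is true.*
2. *For all $z,z'$, the conditional expectations of $\gamma_s(z)$, $\gamma_s(z)\gamma_s(z')$ and $v_s(z)$ given $T_s$ are non-random.*
3. *The design is matched.*

*When they hold, some unconfounded model with independent mechanisms yields the same law of $(T_s,O_s)$.*

In particular, under Assumption 4.2(b), non-Gaussianity of $\varepsilon_U$ or $\varepsilon_A$ always exposes the confounder. The theorem also gives a corrected form of the statement of KK for their own hypothesis (see Appendix A.2 for the proof).

**Corollary 4.6.** *Consider the model of KK under Assumptions 4.1 and 4.3, with $\delta\neq0$. If $\alpha_s^{(X)}$ is random, then $H_0$ is false. If $w_s^2$ is non-random, then $H_0$ is false if and only if the design is not matched.*

When $w_s^2$ varies, the design is not matched, so $H_0^*$ is false. The weaker $H_0$ can still be true. For example, if $\mu_s=0$ and only $\lambda_s$ varies, then $\omega_s$ is non-random. This is a second counterexample to the statement of KK, and it is why we use whole mechanisms rather than their means.

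## 5. Algorithm

### 5.1 A test without an outcome model

Let $n\ge3$ and $K\ge2$. In environment $s$, put $C_s=(Z_{s1},Z_{s2})$ and $W_s=(Z_{s3},\dots,Z_{sn})$. We test whether the first two outcomes are independent of $W_s$ given $C_s$.

Conditional independence testing requires some regularity (Shah and Peters, 2020), and we place all of it on the density $p_s$ of $Z$ on $\mathbb R^{d+1}$. For $p_s\in C^{d+1}$, let $\|p_s\|$ be the largest supremum norm among its partial derivatives of orders $0,\dots,d+1$. The null class $\mathcal N_L$ consists of all models of Section 3.2 in which $p_s$ is independent of $Q_s$ and $\mathbb E\|p_s\|^2\le L$. The kernels $Q_s$ are arbitrary.

Fix a bounded, compactly supported function $\kappa$ on $\mathbb R^{2d+2}$ with integral one and vanishing moments of orders $1,\dots,d$. Set $h=K^{-1/(2d+2)}$, $\kappa_h(u)=K\kappa(u/h)$, and
$$\Gamma_0=4L^2\Big(\int|\kappa(u)|\,|u|_1^{d+1}du\Big)^2+4L^2\|\kappa\|_1^2+4L\|\kappa\|_2^2 .$$

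A *box* is a product of open intervals with rational or infinite endpoints. Enumerate by $j=1,2,\dots$ all triples $(f,I,I')$ in which $I$ is a box for $C_s$, $I'$ is a box for $W_s$, and $f(y_1,y_2)$ is one of
$$\sin(y_1/g),\qquad \sin^2(y_1/g),\qquad \sin(y_1/g)\sin(y_2/g),\qquad g=1,2,\dots$$
For the $j$th triple, compute
$$\hat\theta_j=\frac1{K(K-1)}\sum_{s\ne t}f(Y_{s1},Y_{s2})\,1_I(C_s)\,\{1_{I'}(W_s)-1_{I'}(W_t)\}\,\kappa_h(C_s-C_t).$$
At level $\eta\in(0,1)$, we reject if
$$\hat\theta_j^{\,2}>\frac{\Gamma_0\,j(j+1)}{\eta K}\quad\text{for some }j\le K. \tag{2}$$
This rule is valid at every sample size (see Appendix A.3 for the proof).

**Lemma 5.1.** *Under every model in $\mathcal N_L$, test (2) rejects with probability at most $\eta$.*

### 5.2 How many environments are needed?

**Assumption 5.2.** The set $\mathcal X$ is open. The covariates have a density $p_s^X$ that is positive on $\mathcal X$ and is drawn independently of the three pairs in Assumption 4.1. Moreover $\mathbb E\|p_s\|^2\le L$, $\mathbb EU^2<\infty$ and $\mathbb E[(b_s(Z)U)^4]<\infty$. The noise $\varepsilon_Y$ is Gaussian with $\sigma_Y>0$.

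Gaussianity of $\varepsilon_Y$ is used only for the lower bounds. In our main result, $\delta$ varies while the rest of model (1) is held fixed (see Appendix A.4 for the proof).

**Theorem 5.3.** *Suppose Assumptions 4.1–4.3 and 5.2 hold. If the design is matched, then every test of level $\eta$ on $\mathcal N_L$ has power at most $\eta$, for all $K$, $n$ and $\delta$.*

*If the design is not matched, put*
$$r=\begin{cases}1&\text{if the effect of }U\text{ is systematic and the design is not balanced,}\\ 2&\text{otherwise.}\end{cases}$$
*There is a finite $n_0$ such that, for each $n\ge n_0$, there are constants $\Gamma_1,\Gamma_2$ with the following properties for all $K\ge2$ and $0<|\delta|\le1$.*

1. *Test (2) has power at least $1-\Gamma_1/(K\delta^{2r})$.*
2. *Every test of level $\eta$ on $\mathcal N_L$ has power at most $\eta+\Gamma_2\sqrt{K\delta^{2r}}$.*

*If $\varepsilon_U$ and $\varepsilon_A$ are Gaussian and $\omega_s$ lies in a fixed $J$-dimensional space of functions, one can take $n_0=J+3$.*

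Thus the smallest detectable strength is of order $K^{-1/2}$ or $K^{-1/4}$. No slower rate occurs, because by Theorem 4.5 a design that cancels confounding in two moments cancels it entirely. The test is not told which case holds.

In the model of KK, the null models used for our lower bounds have outcome regressions in the span of $1,x,a,ax,a^2$. The lower bounds therefore also apply to tests that rely on their working models being correct.

## 6. Discussion

As with MINT, a rejection falsifies unconfoundedness and independence of mechanisms jointly. Theorem 5.3 adds a caution about non-rejection. When the effect of the confounder is centered or the design is balanced, detecting half as much confounding takes sixteen times as many environments rather than four, up to constants. In the second row of Example 1, larger samples within environments do not improve this rate (Appendix B).

The classification covers one confounder that enters linearly, and it leaves open the case of lattice shifts with non-Gaussian noise. It also keeps the law of $\varepsilon_A$ fixed. If its variance may change, there are further undetectable designs, since under a normal-Wishart prior both factorizations of the law of $(U,A)$ have independent parameters (Geiger and Heckerman, 2002). Finally, the constants depend on the model and on $n$, and $n_0$ is explicit only in the stated Gaussian case. The test requires the bound $L$, and its threshold is conservative.

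## 7. Conclusion

We determined which independent environment changes expose an unmeasured confounder in model (1). One Gaussian family hides it from every test. Outside that family two moments reveal it, and the optimal number of environments is of order $\delta^{-2}$ or $\delta^{-4}$.

## A. Proofs

We drop the subscript $s$ where possible. Expectations given $T$ are taken under a regular conditional distribution.

### A.1 Proof of Theorem 4.5

We need three auxiliary results. The first is classical, and we prove it because we use its intermediate identities.

**Lemma A.1.** *Let $S_1,S_2$ be independent, centered and square integrable, and let $S=S_1+S_2$. Suppose $\mathbb E[S_1\mid S]=kS$ with $0<k<1$. Near zero, their log characteristic functions satisfy $\psi_1=k\psi$ and $\psi_2=(1-k)\psi$, where $\psi$ belongs to $S$, and*
$$\mathbb E[(S_1-kS)^2e^{itS}]=-k(1-k)\psi''(t)e^{\psi(t)}. \tag{3}$$
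*If $\mathbb E[(S_1-kS)^2\mid S]$ is also constant, then $S_1$ and $S_2$ are Gaussian.*

*Proof.* The identity $\mathbb E[S_1e^{itS}]=k\,\mathbb E[Se^{itS}]$ gives $\psi_1'=k\psi'$, and $\psi=\psi_1+\psi_2$. The joint log characteristic function of $(S_1-kS,S)$ at $(u,t)$ is therefore
$$k\psi(t+(1-k)u)+(1-k)\psi(t-ku).$$
Its first two derivatives in $u$ at $u=0$ are $0$ and $k(1-k)\psi''(t)$, which proves (3). Under the last hypothesis, (3) makes $\psi''$ constant near zero. A characteristic function that is Gaussian near zero has Gaussian moments, so its law is Gaussian. ∎

Let $R=A-\omega(X)=w\varepsilon_U+\varepsilon_A$. Let $m_w(u)$ and $V_w(u)$ be the mean and variance of $w\varepsilon_U$ given $R=u$ within the environment. Then
$$\zeta(z)=\mu(x)+\frac{m_w(a-\omega(x))}{\lambda},\qquad \nu(z):=\operatorname{Var}_s(U\mid Z=z)=\frac{V_w(a-\omega(x))}{\lambda^2}. \tag{4}$$
Define
$$M_1(z)=\mathbb E[\zeta(z)\mid T],\qquad M_2(z,z')=\mathbb E[\zeta(z)\zeta(z')\mid T],\qquad M_3(z)=\mathbb E[\nu(z)\mid T].$$

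**Lemma A.2.** *The functions $m_w,V_w$ are continuous and $V_w>0$. The mechanism $T$ determines $\omega$, $w^2$, $m_w$ and $V_w$. Almost surely, $\rho=\mathbb E[\lambda^{-2}\mid T]$ lies in $(0,\infty)$ and $M_1,M_2,M_3$ are finite and continuous.*

*Proof.* Put $N=w\varepsilon_U$. For $j=1,2$, Bayes' rule gives
$$\mathbb E_s[N^j\mid R=u]=\frac{\mathbb E_s[N^jq(u-N)]}{\mathbb E_s[q(u-N)]},$$
which is continuous by dominated convergence. As $q>0$, the conditional law of $N$ is equivalent to its nondegenerate marginal law. Hence $V_w>0$.

Clearly $T$ determines $\omega$ and the law of $R$, and so also $w^2$. The characteristic functions satisfy $\varphi_R=\varphi_N\varphi_{\varepsilon_A}$, and $\varphi_{\varepsilon_A}$ is fixed. Thus $T$ determines $\varphi_N$ and its first two derivatives on the open set where $\varphi_{\varepsilon_A}\neq0$. It therefore determines
$$\mathbb E_s[N^je^{itR}]=(-i)^j\varphi_N^{(j)}(t)\varphi_{\varepsilon_A}(t)$$
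for every $t$. By Fourier uniqueness and continuity, it determines $m_w$ and $V_w$.

Finally, $\rho=w^{-2}\mathbb E[\sigma^2\mid T]$, and the local suprema of $|\mu|$ are almost surely square integrable given $T$. The last claim follows from (4) and dominated convergence. ∎

With Gaussian noise, put $k=w^2/(w^2+\sigma_A^2)$. Then $m_w(u)=ku$ and $V_w=k\sigma_A^2$, and within the environment
$$U\mid Z=z\ \sim\ N\Big(\frac{D(x)+ka}{\lambda},\ \frac{k\sigma_A^2}{\lambda^2}\Big),\qquad D=(1-k)\lambda\mu-k\alpha. \tag{5}$$

**Lemma A.3.** *Under Assumptions 4.1 and 4.2, suppose $M_2$ and $M_3$ are non-random. Suppose also that $M_1$ is non-random or that $\lambda>0$ almost surely. Then the design is matched.*

*Proof.* By (4) and Lemma A.2, the two functions
$$\rho\,V_w(a-\omega(x)),\qquad \rho\,\{m_w(a-\omega(x))-m_w(a'-\omega(x))\}^2 \tag{6}$$
are non-random. Indeed, the first is $M_3$ and the second is $\mathbb E[\{\zeta(x,a)-\zeta(x,a')\}^2\mid T]$.

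*Step 1: the noises are Gaussian.* Only Assumption 4.2(b) needs an argument. Fix a value of $w$ given which $\omega(x_0)$ is non-lattice and the functions (6) almost surely take their non-random values. Write $m=m_w$, $V=V_w$ and $c(h)=V(h)/V(0)$. Consider the set of $h$ such that, for all $u,u'$,
$$V(u+h)=c(h)V(u),\qquad \{m(u+h)-m(u'+h)\}^2=c(h)\{m(u)-m(u')\}^2 .$$
This is a closed subgroup of $\mathbb R$. By (6), it contains the difference of any two values of $\omega(x_0)$ from a set of conditional probability one. Proper closed subgroups are lattices, so the subgroup is $\mathbb R$.

The function $c$ is continuous and multiplicative, so $c(h)=e^{2\vartheta h}$ for some $\vartheta$. Taking square roots and using continuity in $h$ to fix the sign gives
$$m(u+h)-m(h)=e^{\vartheta h}\{m(u)-m(0)\}. \tag{7}$$

Suppose $\vartheta\ne0$. Interchanging $u$ and $h$ in (7) and subtracting shows that $m(u)=c_0+c_1e^{\vartheta u}$. Here $c_1\ne0$, because $\mathbb E_s[m(R)R]=w^2>0$. After negating both noises if necessary, we may assume $\vartheta>0$. The indicator $1\{R>t\}$ is nondecreasing in each of the independent centered summands of $R$, so it has nonnegative covariance with each. Hence
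$$0\le\mathbb E_s[m(R)1\{R>t\}]\le\mathbb E_s[R\,1\{R>t\}].$$
Since $R$ has a positive density, a large $t$ violates the first inequality if $c_1<0$ and the second if $c_1>0$.

Thus $\vartheta=0$. Then $V$ is constant, and (7) makes $m$ affine. Its intercept is zero and its slope is $w^2/(w^2+\sigma_A^2)\in(0,1)$. Lemma A.1 shows that $\varepsilon_U$ and $\varepsilon_A$ are Gaussian.

*Step 2: the scales are fixed.* With Gaussian noise, (6) says that $\rho k$ and $\rho k^2$ are non-random. Hence so is $k$, and so is $|w|=|\lambda|\sigma$. Two independent positive variables with constant product are constant. Thus $|\lambda|$ and $\sigma$ are non-random.

*Step 3: the shifts are Gaussian.* By (5), $M_2$ is a polynomial in $(a,a')$. Comparing coefficients shows that $\mathbb E[D(x)\mid T]$ and $\mathbb E[D(x)D(x')\mid T]$ are non-random. So are $\mathbb E[1/\lambda\mid T]$ and $\mathbb E[D(x)/\lambda\mid T]$: either they are the coefficients of the non-random $M_1$, or $\lambda$ is constant. The indicator of each of the at most two values of $\lambda$ is affine in $1/\lambda$. Consequently
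$$\lambda\text{ is independent of }T,\qquad \mathbb E[D(x)\mid T,\lambda]=\mathbb E[D(x)\mid\lambda]. \tag{8}$$

Put $\bar\mu=\mathbb E\mu$ and $\bar\omega=\mathbb E\omega$. By (8), $\mathbb E[\alpha\mid\lambda]=\bar\omega-\lambda\bar\mu$. Let $\ell$ be any finite linear combination of point evaluations, and set
$$S_1=\lambda\,\ell(\mu-\bar\mu),\qquad S_2=\ell(\alpha-\mathbb E[\alpha\mid\lambda]).$$
Given $\lambda$, these are independent and centered. Their sum $S=\ell(\omega-\bar\omega)$ is a function of $T$, so its log characteristic function $\psi$ is the same for each value of $\lambda$. Moreover $S_1-kS=\ell D-\mathbb E[\ell D\mid\lambda]$. By (8), this has mean zero given $(T,\lambda)$, and
$$\mathbb E[(S_1-kS)^2\mid T]=\mathbb E[(\ell D)^2\mid T]-\mathbb E\big[\mathbb E[\ell D\mid\lambda]^2\big]$$
is non-random.

Apply (3) given $\lambda$ and average over $\lambda$. The left side becomes a constant times $e^{\psi(t)}$, so $\psi''$ is constant near zero. By Lemma A.1, given $\lambda$ the variables $S_1$ and $S_2$ are Gaussian with variances $k\operatorname{Var}S$ and $(1-k)\operatorname{Var}S$. Since $\ell$ was arbitrary, the design is matched with
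$$\tau(x,x')=\operatorname{Cov}(\omega(x),\omega(x'))/(w^2+\sigma_A^2).\qquad∎$$

*Proof of Theorem 4.5.* Statement 1 implies statement 2 because $\gamma$ and $v$ are functions of $O$.

Assume statement 2. The pair $(\beta,b)$ is independent of $(T,\zeta,\nu)$, so
$$
\begin{aligned}
\mathbb E[\gamma(z)\mid T]&=\mathbb E\beta(z)+\delta\bar b(z)M_1(z),\\
\mathbb E[\gamma(z)\gamma(z')\mid T]&=\mathbb E[\beta(z)\beta(z')]+\delta^2\bar B(z,z')M_2(z,z')\\
&\quad+\delta\,\mathbb E[\beta(z)b(z')]M_1(z')+\delta\,\mathbb E[b(z)\beta(z')]M_1(z),\\
\mathbb E[v(z)\mid T]&=\sigma_Y^2+\delta^2\bar B(z,z)M_3(z).
\end{aligned}\tag{9}
$$
In the systematic case, the first identity makes $M_1$ non-random on a dense set, and hence everywhere by continuity. In the centered case, the terms involving $M_1$ vanish and $\lambda>0$. In both cases the second identity then makes $M_2$ non-random. By Cauchy–Schwarz, $\bar B(z,z)>0$ on a dense set, so the third identity makes $M_3$ non-random. Lemma A.3 gives statement 3.

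Assume statement 3. Given $\lambda$, the processes $D$ and $\omega$ are jointly Gaussian, with cross-covariance
$$\{(1-k)w^2-k\sigma_A^2\}\,\tau=0.$$
The conditional law of $\omega$ is $\mathrm{GP}(\bar\omega,(w^2+\sigma_A^2)\tau)$, which does not depend on $\lambda$. Hence $\omega$ is independent of $(\lambda,D,\beta,b)$. Now $T$ is a function of $\omega$, and by (5), $O$ is a function of $(\lambda,D,\beta,b)$. This proves statement 1.

For the final claim, take $Q_s=O_s$ in Section 3.2. ∎

### A.2 Proof of Corollary 4.6

In this model $\zeta(z)=(1-k)\mu+(k/\lambda)(a-\alpha(x))$, with $|k/\lambda|\le\sigma/(2\sigma_A)$. So $\zeta$ is affine in $z$ with square integrable coefficients. The first two identities of (9) also hold with conditioning on $\omega$ in place of $T$. Under $H_0$, they show as before that $\mathbb E[\zeta(z)\zeta(z')\mid\omega]$ is non-random. Therefore so is
$$\mathbb E[\{\zeta(z)-\zeta(z')\}^2\mid\omega]=\mathbb E[k^2/\lambda^2\mid\omega]\,\{a-a'-\alpha^{(X)}(x-x')\}^2 .$$
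The first factor on the right is positive, so the zero set of this function determines $\alpha^{(X)}$. Thus $H_0$ forces $\alpha^{(X)}$ to be non-random.

If $w^2$ is non-random, then so are $|\lambda|$, $\sigma$ and $\nu$, and $T$ carries the same information as $\omega$. In that case $H_0$ implies statement 2 of Theorem 4.5, so the design is matched. Conversely, a matched design satisfies $H_0^*$ and hence $H_0$. ∎

### A.3 Proof of Lemma 5.1

For $c=(z_1,z_2)$, define
$$p(c)=\mathbb E[p_s(z_1)p_s(z_2)],\qquad p_{I'}(c)=\mathbb E[p_s(z_1)p_s(z_2)P_s(W\in I')].$$
Then $p$ is the density of $C$, and $p_{I'}(c)=p(c)\Pr(W\in I'\mid C=c)$. Put
$$\Lambda=1_I(C)\{p(C)1_{I'}(W)-p_{I'}(C)\},\qquad \theta_j=\mathbb E[\Lambda f(Y_1,Y_2)].$$
We have $|\Lambda|\le L$ and $\mathbb E[\Lambda\mid C]=0$. We first show that, with or without confounding, $\mathbb E\|p_s\|^2\le L$ implies
$$\mathbb E(\hat\theta_j-\theta_j)^2\le\Gamma_0/K. \tag{10}$$

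The mean of $\hat\theta_j$ is $\theta_j$ with $p,p_{I'}$ replaced by $\kappa_h*p,\kappa_h*p_{I'}$ in $\Lambda$. The derivatives of $p$ and $p_{I'}$ up to order $d+1$ are bounded by $L$. Since $h^{d+1}=K^{-1/2}$, Taylor's theorem bounds the bias by
$$2LK^{-1/2}\int|\kappa(u)|\,|u|_1^{d+1}du.$$

For the variance, each summand is bounded by $|\kappa_h(C_s-C_t)|$. Its conditional mean given either environment is at most $L\|\kappa\|_1$ in absolute value, and its second moment is at most $KL\|\kappa\|_2^2$. A summand shares exactly one index with $4(K-2)$ summands and both indices with two, counting itself. It is independent of the rest. Hence
$$\operatorname{Var}\hat\theta_j\le\frac{4(K-2)L^2\|\kappa\|_1^2+2KL\|\kappa\|_2^2}{K(K-1)}\le\frac{4L^2\|\kappa\|_1^2+4L\|\kappa\|_2^2}{K}.$$
This proves (10).

Under a model in $\mathcal N_L$, the kernel $Q_s$ is independent of $(C,W)$. So $(Y_1,Y_2)$ is independent of $W$ given $C$, and every $\theta_j$ is zero. By (10) and Markov's inequality, the rejection probability is at most $\sum_j\eta/\{j(j+1)\}\le\eta$. ∎

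### A.4 Proof of Theorem 5.3

Write $G_i=b(Z_i)U_i$. Our first lemma shows that finitely many units reveal any randomness in $M_1,M_2,M_3$. For $c=(z_1,z_2)$, consider the following three rows.

| $F$ | $\Xi$ | $M(c)$ | $B(c)$ |
|---|---|---|---|
| $G_1$ | $U_1$ | $M_1(z_1)$ | $\bar b(z_1)$ |
| $G_1G_2$ | $U_1U_2$ | $M_2(z_1,z_2)$ | $\bar B(z_1,z_2)$ |
| $G_1^2$ | $U_1^2$ | $M_2(z_1,z_1)+M_3(z_1)$ | $\bar B(z_1,z_1)$ |

**Lemma A.4.** *Suppose that in one row the function $M$ is random and $B$ is nonzero on a dense set. Then there is $n_0$ such that, for each $n\ge n_0$, some boxes $I,I'$ give $\mathbb E[\Lambda F]\ne0$. In the Gaussian, $J$-dimensional case, $n_0=J+3$ suffices.*

*Proof.* It is enough to find one $n$, since $I'$ can be padded with copies of $\mathbb R$.

Given $C=c$, the law of the environment is its prior reweighted by $p_s(z_1)p_s(z_2)/p(c)$. Denote expectation under this law by $\mathbb E_c$. The weight is positive, and it is a function of $p^X$ times a function of $T$. So the reweighted law is equivalent to the prior, keeps $p^X$ and $T$ independent, and preserves conditional laws given $(p^X,T)$. Since $b$ is independent of the $Z_i$ and $U_i$, and units are independent given the environment,
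$$\mathbb E[\Lambda F]=\mathbb E[\Lambda B(C)\Xi]=\int_{I\cap\mathcal Z^2} B(c)\,p(c)^2\,\mathbb E_c\big[\tilde M_c\,P_s(W\in I')\big]\,dc,$$
where $\tilde M_c=M(c)-\mathbb E_cM(c)$. This variable is $\mathbb E_c$-integrable for almost every $c$, because $\mathbb EU^2<\infty$.

Suppose all these integrals vanish, for every $n$. There are countably many boxes. So for almost every $c$ in the dense open set $\{B\neq0\}$,
$$\mathbb E_c\big[\tilde M_c\,P_s(W\in I')\big]=0\quad\text{for all }I'. \tag{11}$$
As $n$ varies, the variables $P_s(W\in I')=\prod_iP_s(Z\in I'_i)$ form a bounded class that is closed under products. This class generates the σ-field of the law of $Z$ in the environment, which determines $T$ and hence $\tilde M_c$. By the monotone class theorem, $\tilde M_c=0$ almost surely. Thus $M$ is non-random on a dense set, and everywhere by continuity. This is a contradiction.

In the Gaussian case, it is enough to assume (11) for $n=J+3$. It says that a signed measure on the values of $W$ is zero. Its density is
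$$\mathbb E_c\Big[\prod_{i\ge3}p^X(x_i)\Big]\ \mathbb E_c\Big[\tilde M_c\prod_{i\ge3}p_s(a_i\mid x_i)\Big].$$
The first factor is positive and the second is continuous, so the second vanishes identically. Its Fourier transform in the $a_i$ gives
$$\mathbb E_c\Big[\tilde M_c\exp\Big(\mathrm i\sum_{i\ge3}t_i\omega(x_i)-\tfrac12(w^2+\sigma_A^2)|t|^2\Big)\Big]=0 .$$
Choose $x_3,\dots,x_{J+2}$ so that the values of $\omega$ there determine $\omega$, and let $x_{J+3}=x_3$. Vary $t_3$ and $t_{J+3}$ with their sum fixed. The phase stays fixed while $|t|^2$ ranges over a half-line. Uniqueness of Laplace and Fourier transforms gives $\mathbb E_c[\tilde M_c\mid\omega,w^2]=0$. As $(\omega,w^2)$ determines $T$, we again get $\tilde M_c=0$ and the same contradiction. ∎

For the lower bounds we use the squared Hellinger distance $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma A.5.** *Let $N$ be a standard normal vector and $\xi$ an independent random vector. The squared Hellinger distance between the laws of $N+\xi$ and $N$ is at most $\mathbb E|\xi|^2/4$. If $\mathbb E\xi=0$, it is also at most $6\,\mathbb E|\xi|^4$.*

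*Proof.* By convexity, the squared distance is at most $\mathbb E[2(1-e^{-|\xi|^2/8})]\le\mathbb E|\xi|^2/4$.

Now let $\mathbb E\xi=0$, and put $e_\xi(y)=\exp(\xi^\top y-|\xi|^2/2)-1-\xi^\top y$. The likelihood ratio is $\mathcal L=1+e_1+e_2$, where
$$e_1=\mathbb E[e_\xi1\{|\xi|\le1\}],\qquad e_2=\mathbb E[e_\xi1\{|\xi|>1\}].$$
Take norms under the standard normal law. If $|\xi|\le1$, then $\|e_\xi\|_2^2=e^{|\xi|^2}-1-|\xi|^2\le|\xi|^4$. If $|\xi|>1$, then $\|e_\xi\|_1\le2+|\xi|\le3|\xi|^4$. Considering which of $|e_1|,|e_2|$ is larger gives
$$(\sqrt{\mathcal L}-1)^2\le\min\{|\mathcal L-1|^2,|\mathcal L-1|\}\le4e_1^2+2|e_2| .$$
Integrating and applying Jensen's inequality proves the claim. ∎

*Proof of Theorem 5.3.* If the design is matched, the unconfounded model of Theorem 4.5, with the same covariate laws, belongs to $\mathcal N_L$ and generates the same data. This proves the first claim. Assume from now on that the design is not matched.

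*A common feature of the cases with $r=2$.* In the systematic, balanced case, let $\mathcal H=\sigma(\beta,b)$ and $\tilde b=bM_1$. In the centered case, let $\mathcal H=\sigma(\beta)$ and $\tilde b=0$. In both cases $(\beta,\tilde b)$ is $\mathcal H$-measurable, $\mathcal H$ is independent of $(p_s,Z_1,\dots,Z_n)$, and
$$\mathbb E[G_i\mid Z_1,\dots,Z_n,\mathcal H]=\tilde b(Z_i). \tag{12}$$
In the balanced case, (12) holds because $\mathbb E[U_i\mid Z_1,\dots,Z_n,T]=M_1(Z_i)$ and $M_1$ is non-random. In the centered case, it follows from $\mathbb E[b(z)\mid\beta]=0$.

*Power of test (2).* Write $Y_i=Y_i^\circ+\delta G_i$, where $Y_i^\circ=\beta(Z_i)+\varepsilon_{Y,i}$. Since $\mathbb EG_i^2<\infty$, each $\theta_j$ is a twice continuously differentiable function of $\delta$, and $\theta_j(0)=0$. We will find $j$ and $c_*>0$ such that
$$|\theta_j(\delta)|\ge c_*|\delta|^r\qquad\text{for }|\delta|\le1. \tag{13}$$

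If $r=1$, then $M_1$ is random, and Lemma A.4 gives boxes with $\mathbb E[\Lambda G_1]\ne0$. For $f=\sin(y_1/g)$,
$$g\,\theta_j'(\delta)=\mathbb E[\Lambda G_1\cos(Y_1/g)]\longrightarrow\mathbb E[\Lambda G_1]\qquad(g\to\infty).$$
The convergence is uniform over $|\delta|\le1$ by dominated convergence, since $|Y_1|\le|Y_1^\circ|+|G_1|$. Fixing a large $g$ and integrating gives (13).

If $r=2$, Lemma A.3 shows that $M_2$ or $M_3$ is random. Apply Lemma A.4 to the second row if $M_2$ is random, and to the third row otherwise. This gives boxes and $l\in\{1,2\}$ with $\mathbb E[\Lambda G_1G_l]\neq0$. Take $f=\sin(y_1/g)\sin(y_l/g)$. By (12),
$$\theta_j'(0)=\sum_{i=1}^2\mathbb E\big[\Lambda\,\partial_if(Y_1^\circ,Y_2^\circ)\,\tilde b(Z_i)\big]=0 .$$
The last equality holds because $\mathbb E[\Lambda\mid C]=0$, while the other factors depend only on $C$ and on variables independent of $(C,W)$. Moreover,
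$$g^2\theta_j''(\delta)=\mathbb E\Big[\Lambda\Big\{2G_1G_l\cos\tfrac{Y_1}g\cos\tfrac{Y_l}g-(G_1^2+G_l^2)\sin\tfrac{Y_1}g\sin\tfrac{Y_l}g\Big\}\Big]\longrightarrow2\,\mathbb E[\Lambda G_1G_l],$$
again uniformly over $|\delta|\le1$. Fixing a large $g$ and integrating twice gives (13).

Suppose $K\ge j$ and $c_*^2\delta^{2r}\ge4\Gamma_0j(j+1)/(\eta K)$. Failure to reject then requires $|\hat\theta_j-\theta_j|\ge|\theta_j|/2$. By (10) and (13), this has probability at most $4\Gamma_0/(c_*^2K\delta^{2r})$. In the remaining cases $K\delta^{2r}$ is bounded by a constant, so the claimed bound is trivial for large enough $\Gamma_1$. This proves part 1.

*Power of any test.* We compare (1) with a model in $\mathcal N_L$ that has the same law of the $Z_i$. Revealing extra variables can only increase Hellinger distance. We may therefore condition on variables that have the same joint law in both models, and then average.

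If $r=1$, use the model with $\delta=0$. Condition on $(Z_1,\dots,Z_n,\beta)$ and apply Lemma A.5 with $\xi_i=\delta G_i/\sigma_Y$. For one environment this gives
$$d_H^2\le n\delta^2\,\mathbb EG_1^2/(4\sigma_Y^2).$$

If $r=2$, use the model $Y^a=\beta(X,a)+\delta\tilde b(X,a)+\varepsilon_Y$, which belongs to $\mathcal N_L$. Condition on $(Z_1,\dots,Z_n,\mathcal H)$. By (12), the vector with entries $\xi_i=\delta\{G_i-\tilde b(Z_i)\}/\sigma_Y$ has conditional mean zero. Jensen's inequality gives $\mathbb E\{G_i-\tilde b(Z_i)\}^4\le16\,\mathbb EG_1^4$. So Lemma A.5 yields
$$d_H^2\le96\,n^2\delta^4\,\mathbb EG_1^4/\sigma_Y^4 .$$

For $K$ independent environments, the total variation distance is at most $\sqrt{K d_H^2}$. The power of a level-$\eta$ test exceeds $\eta$ by at most this amount, which proves part 2. ∎

## B. Details for the examples

Throughout, the noises and an irrelevant covariate $X$ are standard normal, $\sigma_s=1$, and $\lambda_s=1$ unless stated otherwise.

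**Example 1.** Here $k=1/2$ and
$$\omega=\alpha+\mu,\qquad D=(\mu-\alpha)/2,\qquad \gamma(x,a)=\beta+\delta D+\delta a/2 .$$
Equal variances give $\operatorname{Cov}(\omega,D)=0$. The design is balanced exactly when $\mathbb E[\mu\mid\omega]=\omega/2$. By Lemma A.1, this forces the characteristic functions of $\alpha$ and $\mu$ to agree near zero, so the first row is not balanced. The second row is balanced by symmetry but is not matched. The third row is matched with $\tau=1$. Theorem 5.3 gives the table, with $n_0=4$.

In the second row the lower bound does not depend on $n$. The law of an environment's data is determined by $(\omega,\beta+\delta D)$, and replacing this pair by $(\omega,\beta)$ gives a model in $\mathcal N_L$. Since $\beta$ is standard normal and $\mathbb E[D\mid\omega]=0$, Lemma A.5 applied given $\omega$ yields $d_H^2\le6\delta^4\mathbb ED^4$ for every $n$.

**Example 2.** The effect is centered and $\bar B=1$. Hence $r=2$ for both unmatched designs.

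**Assumption 4.3 cannot be dropped.** In each of the following cases, $H_0^*$ holds with $\delta=1$ although the design is not matched. In both, $O$ is Gaussian with constant variance, so it is determined by $\gamma$.

First, let $\mu=0$, let $\alpha$ and $b$ be independent fair signs, and let $\beta(x,a)=-ba/2$. Then $\gamma=-b\alpha/2$, which is independent of $\omega=\alpha$. So in the centered case, $\mathbb E[b\mid\beta]=0$ cannot be weakened to $\mathbb Eb=0$.

Second, let $\beta=0$, let $\lambda$ and $b$ be fair signs, let $\alpha$ be standard normal, and let $\mu$ be the absolute value of a standard normal, all independent. Then $\lambda\mu$ is standard normal, so $D=(\lambda\mu-\alpha)/2$ is independent of $\omega$. The sign $b\lambda$ is independent of $(D,\omega)$. Hence $\gamma=b\lambda(D+a/2)$ is independent of $\omega$. So the sign condition on $\lambda$ in the centered case is also needed.
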